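\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calT}{{\cal T}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{A Cube-Root Barrier for Fluid Limits of\\ Shortest Job First with Aging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurate the fluid model of shortest job first with aging remains when the speed of aging depends on the job size.
The queue starts empty, the horizon is finite, arrivals are Poisson with rate of order $N$, and job sizes lie in a compact subinterval of $(0,\infty)$.
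Suppose that the speed of a smooth size-independent aging rule is multiplied by a smooth positive function of the size.
If this function is non-increasing, the error of the fluid model is $O(N^{-1/2})$ for every arrival intensity; the same bound holds for highest response ratio next.
Otherwise the worst error over positive Lipschitz intensities is of order exactly $N^{-1/3}$.
The lower bound is attained by one fixed $M_t/G/1$ queue, whose error has a deterministic leading term given by Chernoff's distribution.
For these rules, therefore, no map with the Lipschitz property of the measure-valued Skorokhod map can describe the queue.

\medskip
\noindent{\bf AMS subject classifications:} 60K25, 60G57, 60F05, 68M20

\medskip
\noindent{\bf Keywords:} shortest job first, aging, fluid limits, rate of convergence, cube-root asymptotics, measure-valued Skorokhod map
\end{abstract}

\section{Introduction}

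A server that always picks the shortest job keeps the queue short, at the expense of long jobs.
Shortest job first with aging (SJFA) is a compromise: a job enters with its size as its priority value, the value decreases while the job waits, and the lowest value is served first.
Shadmi \cite{shadmi} obtained the fluid limit of this policy when the values of all jobs obey one differential equation $g'=f(g,t)$.
Two trajectories then never cross.
A change of coordinates makes the priorities static, and the state of the queue becomes the image of the input under the measure-valued Skorokhod map of Atar, Biswas, Kaspi and Ramanan \cite{abkr}.
No rate of convergence is stated in \cite{shadmi}, but one is implicit in the method.
The Skorokhod map is Lipschitz in the uniform norm, so the error of the fluid model is at most a constant times the fluctuation of the input.

The most direct way to enlarge this class is to let the speed of aging depend on the job size $s$, so that $g'=f(g,t,s)$.
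One may want short jobs to age faster, as they do under \emph{highest response ratio next} (HRRN), a policy left open in \cite{shadmi} because its trajectories cross.
One may equally want long jobs to age faster, since they are the jobs that aging is meant to protect.
We ask how much of the Lipschitz theory survives.

For Poisson arrivals at a rate of order $N$, with sizes bounded away from zero and infinity, the two directions behave differently.
If longer jobs never age faster, the error is $O(N^{-1/2})$, with a constant that does not depend on the rule.
In the other direction this fails at once.
Under linear aging at speed $1+\eps s$, for any $\eps>0$, there is a queue with uniformly distributed sizes and a smooth arrival rate whose error is of order $N^{-1/3}$.
We prove this for a general class of smooth rules and compute the constant.
We also prove that no smooth rule does worse when the arrival intensity is positive and Lipschitz.

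The example is a rush hour.
When the arrival rate climbs quickly, there is at each time a critical size.
In the fluid model, smaller jobs are served immediately and larger jobs are left waiting.
In the stochastic model this boundary is blurred over a range of sizes of width $N^{-1/3}$: some jobs slightly below it are missed, and some jobs slightly above it are served in their place.
Under a size-independent rule the two kinds of mistakes cancel in the distribution of priority values.
If longer jobs age faster, the trajectories issued from the boundary can all be made to meet at one later point.
At that moment the missed jobs are on one side of the point and their substitutes are on the other, and the cancellation is lost.

Fluid limits for size-based policies without aging were obtained in \cite{dgp}, \cite{gk} and \cite{abkr}.
Priorities that grow at class-dependent speeds go back to Kleinrock \cite{kleinrock}, and a fluid model with finitely many such classes is studied in \cite{osz}.
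We are not aware of earlier error bounds for a continuum of crossing trajectories.
The scale $N^{-1/3}$ and Brownian motion with parabolic drift are familiar from queues that pass through critical load \cite{newell}, \cite{mm}, \cite{bhl}.
In such a passage the affected work is of order $N^{-2/3}$, which is below the central limit scale.
In our example some size is critical at every instant, and the effects add up to a term above that scale.
The critical layer of a time-homogeneous queue with a continuum of static priorities is described in \cite{fs}.

Several ideas are borrowed.
Our constant has the same form as the limiting $L_1$ error of the Grenander estimator, found by Groeneboom \cite{groeneboom} (see also \cite{ghl}), and as in that work the local analysis reduces to locating the minimum of a random walk with parabolic drift.
We describe schedules by cutoffs, in the spirit of the frontier process of \cite{dls} and the admission cutoffs of \cite{al}.
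The link between the queue and its fluid model is the Markov property of Poisson processes at stopping sets \cite{zuyev}.

The model and the results are in \S2, and the proofs are in \S3.
Linear aging, exponential aging and HRRN are worked out in \S4.

\subsection*{Notation}
For finite measures on $\R$, let $d_K(\nu,\nu')=\sup_x|\nu(-\infty,x]-\nu'(-\infty,x]|$.
For $F:[0,T]\to\R$, let $\|F\|$ be the supremum norm, let $\var(F)$ be $|F(0)|$ plus the total variation, and put
\[
\overline F(t)=\sup_{u\le t}F(u)^+,\qquad
\var_m(F)=\sup_{t_0\le\dots\le t_m}\sum_{i=1}^m|F(t_i)-F(t_{i-1})|.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the aging rule and the input.
Let $B$ be a two-sided standard Brownian motion, and let $\zeta$ be the almost surely unique minimizer of $B(u)+u^2$.
Its law is Chernoff's distribution, which is symmetric and has $\E|\zeta|\approx0.413$ \cite{gw}.

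\section{SJFA with size-dependent aging}
\subsection{Queueing model}

Job sizes belong to a compact interval $\calS\subset(0,\infty)$.
A job with arrival time $\tau$ and size $s$ has \emph{type} $z=(\tau,s)$.
Its priority value $g_z(t)$, $t\ge\tau$, is determined by
\[
g_z(\tau)=\phi(s),\qquad g_z'(t)=f(g_z(t),t,s).
\]
The pair $(\phi,f)$ is the \emph{aging rule}. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $\phi$ is continuous and non-decreasing.
The function $f(x,t,s)$ is continuous on $\R^2\times\calS$, is $L$-Lipschitz in $x$, and satisfies $-c_1\le f\le-c_0<0$.
\end{assumption}

We speak of a \emph{smooth SJFA rule} if $\phi(s)=s$ and $f$ is $C^2$.
The rules of \cite{shadmi} have $\phi(s)=s$ and $f$ independent of $s$.
HRRN has $\phi=-1$ and $f=-1/s$.
On a given horizon only the values of $f$ on a compact set matter, so $f$ may be modified elsewhere to meet the global bounds.

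An \emph{input} consists of a horizon $T$, an interval $S=[s_-,s_+]\subset\calS$, and an integrable function $\lambda\ge0$ on $\calZ=[0,T]\times S$.
It is \emph{regular} if $\lambda$ is Lipschitz and strictly positive.
In the $N$-th system the types $z_i=(\tau_i,s_i)$ form a Poisson process on $\calZ$ with intensity $N\lambda$, and a job of size $s$ needs $s/N$ units of time.
The system starts empty.
The server is non-preemptive and non-idling, and admits the waiting job with the lowest current value.
Put
\[
A^N=\frac1N\sum_is_i\delta_{z_i},\qquad
a(\tau,s)=s\lambda(\tau,s),\qquad A(dz)=a(z)\,dz,\qquad V=\int_\calZ s^2\lambda(z)\,dz,
\]
\[
\rho(t,y)=\int_{S\cap(-\infty,y]}a(t,s)\,ds,\qquad
G(t,x)=\{z\in\calZ:\tau\le t,\ g_z(t)\le x\}.
\]
Thus $\rho(t,y)$ is the load at time $t$ due to sizes up to $y$.
The scaled arrival process of \cite{shadmi} is $\bar\alpha^N_t(-\infty,x]=A^N(G(t,x))$, and its limit is $\alpha_t(-\infty,x]=A(G(t,x))$.
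The state $\bar\xi^N_t(-\infty,x]$ is the $A^N$-mass of the jobs that are waiting at time $t$ with value at most $x$.
Counting the job in service as well would change it by at most $s_+/N$.

To define the fluid model, fix $x_-$ below all the values $g_z(t)$, $z\in\calZ$, $\tau\le t\le T$, and let $x_+=\phi(s_+)$.
A \emph{cutoff} is an upper semicontinuous function $h:[0,T]\to[x_-,\infty)$.
It describes the schedule in which a type is served as soon as its value is at most $h$.
With $\min\emptyset=\infty$, let
\[
\theta^h(z)=\min\{r\in[\tau,T]:g_z(r)\le h(r)\},\qquad
R^h_t=\{\theta^h\le t\}=\bigcup_{r\le t}G(r,h(r)),
\]
\[
D^h(t)=A(R^h_t),\qquad \xi^h_t(-\infty,x]=A(G(t,x)\setminus R^h_t).
\]
A non-idling fluid server completes by time $t$ the work
\[
D(t)=t-\iota(t),\qquad \iota(t)=\max_{u\le t}\big(u-A\{\tau\le u\}\big).
\]
We call $h$ a \emph{fluid cutoff}, and $\xi=\xi^h$ a \emph{fluid solution}, if $D^h=D$.
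One always exists (\S\ref{sec:prelim}). Its error is
\[
e_N=\sup_{t\le T}\E\,d_K(\bar\xi^N_t,\xi_t).
\]
Theorems \ref{thm:upper} and \ref{thm:mono} below apply to every fluid solution, so $\xi$ is unique under the hypotheses of either.

\subsection{Main results}

A regular input is called a \emph{rush} if there is a $C^1$ function $q:[0,T]\to(s_-,s_+)$ with
\begin{equation}\label{eq:rush}
\rho(t,q(t))=1\quad\text{and}\quad q'(t)<f(q(t),t,s)\qquad\text{for all }t\in[0,T],\ s\in S.
\end{equation}
That is, the critical size $q$ falls faster than any job ages. For a rush let
\[
v(t)=f(q(t),t,q(t))-q'(t),\qquad
\sigma^2(t)=\int_{s_-}^{q(t)}s^2\lambda(t,s)\,ds,\qquad
w(t)=\big(4\sigma^2(t)\,a(t,q(t))\,v(t)\big)^{1/3}.
\]

\begin{theorem}\label{thm:lower}
Consider a smooth SJFA rule.
\begin{enumerate}
\item Let the input be a rush such that $s\mapsto g_{(\tau,s)}(T)$ is strictly increasing for every $\tau$.
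Let $x^*$ be the maximum of $\tau\mapsto g_{(\tau,q(\tau))}(T)$, and let $\calT$ be the set where it is attained. Then
\begin{equation}\label{eq:limit}
N^{1/3}\big(\bar\xi^N_T(-\infty,x^*]-\xi_T(-\infty,x^*]\big)\longrightarrow
\frac{\E|\zeta|}2\int_\calT w(t)\,dt\qquad\text{in }L^1.
\end{equation}
\item Suppose that $\partial_sf(s_0,0,s_0)<0$ for some interior point $s_0$ of $\calS$.
Then there is such a rush, with uniformly distributed sizes and a $C^2$ arrival rate, for which $\calT$ is an interval of positive length.
In particular, $\liminf_N N^{1/3}e_N>0$ for this input.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
For every smooth SJFA rule and every regular input, $e_N\le CN^{-1/3}$.
\end{theorem}

\begin{theorem}\label{thm:mono}
If $f$ is non-decreasing in $s$, then for every input
\[
e_N\le10\sqrt{V/N}+2s_+/N.
\]
\end{theorem}

\begin{corollary}\label{cor}
Consider a smooth SJFA rule of the form $f(x,t,s)=k(s)f_0(x,t)$ with $k>0$.
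If $k$ is non-increasing, then $e_N=O(N^{-1/2})$ for every input.
Otherwise $e_N=O(N^{-1/3})$ for every regular input.
In each case the stated order is attained by a regular input.
\end{corollary}

For regular inputs $x\mapsto\xi_t(-\infty,x]$ is Lipschitz uniformly in $t$, by \eqref{eq:p} below.
The same orders therefore hold in the L\'evy metric used in \cite{shadmi}.

Theorem \ref{thm:lower} also limits the method of \cite{shadmi}.
For size-independent rules, the Skorokhod map gives the pathwise estimate
\begin{equation}\label{eq:lip}
d_K(\bar\xi^N_T,\xi_T)\le C\sup_{t\le T}d_K(\bar\alpha^N_t,\alpha_t)+C/N.
\end{equation}
For any rule and any regular input, the right side is $O(\sqrt{\log N/N})$ in probability.
Indeed, $G(t,x)$ increases in both arguments, so it suffices to apply Bernstein's inequality on a grid of mesh $1/N$.
Hence, for the input of Theorem \ref{thm:lower}(2) and any $C$, the estimate \eqref{eq:lip} fails with probability tending to one.

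\section{Proofs}

\subsection{The fluid model and the random cutoff}\label{sec:prelim}

The \emph{section} of a subset of $\calZ$ at $s$ is the set of $\tau$ for which $(\tau,s)$ belongs to it.
For $\tau<\tau'\le t$, Gronwall's inequality gives
$g_{(\tau',s)}(t)-g_{(\tau,s)}(t)\ge c_0e^{-LT}(\tau'-\tau)$.
So the section of $G(t,x)$ is an initial interval of $[0,T]$, possibly empty.
Let $p(t,x,s)$ be its length.
By the same inequality and $|f|\le c_1$, the function $p$ is continuous, is non-decreasing in $t$ and $x$, and satisfies
\begin{equation}\label{eq:p}
|p(t,x,s)-p(t',x',s)|\le C(|t-t'|+|x-x'|).
\end{equation}
The section of $R^h_t$ is an initial interval of length $b^h_t(s)=\sup_{r\le t}p(r,h(r),s)$, and this length is continuous in $s$.

To construct a fluid cutoff, let $t_j=jT/m$.
Since $D(t_{j-1})\le D(t_j)\le A\{\tau\le t_j\}$, we can successively choose $x_j\in[x_-,x_+]$ so that $A(\bigcup_{i\le j}G(t_i,x_i))=D(t_j)$.
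Along a subsequence, the sets $\{(t_j,x_j):j\le m\}$ converge in the Hausdorff metric to a compact set that projects onto $[0,T]$.
Let $h(t)$ be the largest $x$ for which $(t,x)$ lies in that set. This is a cutoff.
By \eqref{eq:p}, for any $\eps>0$ and large $m$ in the subsequence, $b^h_t$ lies, up to $C\eps$, between the section lengths of the $m$-th construction at the times $(t-\eps)^+$ and $(t+\eps)\wedge T$.
As $A$ is absolutely continuous and $D$ is continuous, $D^h=D$.

The $N$-th system has a cutoff as well.
Ties between priority values at admission times, and coincidences between arrival and departure times, have probability zero, and we discard them.
Let $h^N=x_+$ on the closure of the set of idle times.
At any other time at which a job is admitted, let $h^N$ be the value of that job.
Elsewhere let $h^N=x_-$.
Write $\theta^N$, $R^N$, $D^N$ for $\theta^{h^N}$, $R^{h^N}$, $D^{h^N}$.
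The priority rule says that
\begin{equation}\label{eq:adm}
\text{a job has been admitted by time $t$ if and only if its type lies in $R^N_t$.}
\end{equation}
Note that $D^N$ and $\xi^{h^N}$ are computed with the measure $A$, not with $A^N$.
The next lemma thus replaces the queue by a fluid system with a perturbed service process.

\begin{lemma}\label{lem:random}
For $t\le T$ and $1\le m\le N$,
\begin{align}
\E\,d_K(\bar\xi^N_t,\xi^{h^N}_t)&\le2\sqrt{V/N},\label{eq:r1}\\
\E\|D^N-D\|&\le4\sqrt{V/N}+s_+/N,\label{eq:r2}\\
\E\var_m(D^N-D)&\le C\sqrt{m/N}.\label{eq:r3}
\end{align}
\end{lemma}

\begin{proof}
Let $\omega$ be the set of all jobs and $\omega_t$ the set of those admitted by time $t$.
For a finite set of types $\chi$, let $R_t(\chi)$ be the set $R^N_t$ produced by the arrivals $\chi$.
The cutoff on $[0,t]$ does not change if we delete jobs not admitted by time $t$, or add jobs outside $R^N_t$.
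Hence a subset $\chi$ of $\omega$ equals $\omega_t$ if and only if $\chi\subset R_t(\chi)$ and $\omega\setminus\chi$ misses $R_t(\chi)$.
For $\Phi\ge0$, the multivariate Mecke formula \cite[Theorem 4.4]{lp} now gives
\[
\E\,\Phi(\omega_t,\omega\setminus\omega_t)=\sum_{n\ge0}\frac{N^n}{n!}\int_{\calZ^n}
\one_{\{\chi\subset R_t(\chi)\}}\,\E\big[\one_{\{\omega\cap R_t(\chi)=\emptyset\}}\Phi(\chi,\omega)\big]\prod_{i=1}^n\lambda(z_i)\,dz_i,
\]
where $\chi=\{z_1,\dots,z_n\}$.
Thus, given $\omega_t$, the other jobs form a Poisson process with intensity $N\lambda$ on $\calZ\setminus R^N_t$.
In particular, $x\mapsto(A^N-A)(G(t,x)\setminus R^N_t)$ is conditionally a centered martingale with variance at most $V/N$.
Doob's inequality gives \eqref{eq:r1}.

The set $\omega_t$ determines $\omega_u$ for $u\le t$. Therefore
\[
M(t)=(A^N-A)(R^N_t)=\E[(A^N-A)(\calZ)\mid\omega_t]
\]
is a martingale. So is $U(t)=(A^N-A)\{\tau\le t\}$, in its own filtration.
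Both are c\`adl\`ag, start at zero and have variance at most $V/N$.
With $F(t)=t-A\{\tau\le t\}$ we have $\iota=\overline F$, and the idle time of the $N$-th server is $\iota^N=\overline{F-U}$.
By \eqref{eq:adm}, $A^N(R^N_t)=t-\iota^N(t)+J^N(t)$, where $J^N\in[0,s_+/N]$ is the residual service time. Hence
\[
D^N-D=-M-\big(\overline{F-U}-\overline F\big)+J^N,
\]
and \eqref{eq:r2} follows from Doob's inequality.

Let $M_\eps$ be the step function obtained by sampling $M$ each time it has moved by more than $\eps$ since the last sample.
Then $\|M-M_\eps\|\le\eps$.
The jumps of $M_\eps$ are orthogonal and have size at least $\eps$, so $\E\var(M_\eps)\le V/(N\eps)$.
Define $U_\eps$ in the same way.
By Lemma \ref{lem:max} below, $\overline{F-U}-\overline F$ is within $\eps$ of the function $\overline{F-U_\eps}-\overline F$, whose variation is at most $\var(U_\eps)$.
So $\E\var_m(D^N-D)\le4m\eps+2V/(N\eps)+ms_+/N$. Take $\eps=(mN)^{-1/2}$.
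\end{proof}

\begin{lemma}\label{lem:max}
For bounded $F_1,F_2$ we have $\|\overline F_1-\overline F_2\|\le\|F_1-F_2\|$ and $\var(\overline F_1-\overline F_2)\le\var(F_1-F_2)$.
\end{lemma}

\begin{proof}
The first claim is clear.
For the second it suffices to treat finitely many times $t_1<\dots<t_n$, since near-maximizers can be added to any partition.
Let $d_j$ and $\bar d_j$ be the differences at $t_j$ of the functions and of their running maxima, with $d_0=\bar d_0=0$.
Then $\bar d_j$ lies between $\bar d_{j-1}$ and $d_j$, so
\[
|\bar d_j-\bar d_{j-1}|+|d_j-\bar d_j|=|d_j-\bar d_{j-1}|\le|d_j-d_{j-1}|+|d_{j-1}-\bar d_{j-1}|.
\]
Sum over $j$.
\end{proof}

\subsection{The lower bound}

Let $\eta=N^{-1/3}$. For a rush, call $g_z(t)-q(t)$ the \emph{gap} of $z$ at time $t$.
By \eqref{eq:rush} and compactness, there are $d_0,v_0>0$ such that $s_-<q\pm d_0<s_+$ and
\begin{equation}\label{eq:gap}
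\text{every gap increases at rate at least $v_0$ while it lies in $[-d_0,d_0]$.}
\end{equation}
In particular $R^q_t=\{\tau\le t,\ s\le q(\tau)\}$ and $D^q(t)=t$.
The total load exceeds one, so $D(t)=t$, and $q$ is a fluid cutoff.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
1. Let $G=G(T,x^*)$. The hypothesis gives $R^q_T\subset G$, and so
\[
\xi^{h^N}_T(-\infty,x^*]-\xi_T(-\infty,x^*]=A(R^N_T\setminus G)+D(T)-D^N(T).
\]
By \eqref{eq:r1} and \eqref{eq:r2}, it remains to find the $L^1$ limit of $\eta^{-1}A(R^N_T\setminus G)$.
For $y>0$ let $z_N=(\tau,q(\tau)+y\eta)$ and $I_N(\tau,y)=\one_{\{z_N\in R^N_T\}}$.
Extending $a$ by zero outside $\calZ$,
\begin{equation}\label{eq:layer}
\eta^{-1}A(R^N_T\setminus G)=\int_0^T\!\!\int_0^\infty I_N(\tau,y)\,a(z_N)\one_{\{z_N\notin G\}}\,dy\,d\tau.
\end{equation}
The weight $a(z_N)\one_{\{z_N\notin G\}}$ is bounded and deterministic, and tends to $a(\tau,q(\tau))\one_\calT(\tau)$.
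Lemma \ref{lem:tail}(1) below, with $u=\tau$ and $d=y\eta\wedge d_0$, gives
$\E I_N(\tau,y)\le1\wedge C\tau^{-1}y^{-2}$, which is integrable.
So the part of \eqref{eq:layer} with $y>y_0$ is small in $L^1$, uniformly in $N$, when $y_0$ is large.
By Lemma \ref{lem:local} below and bounded convergence, the variance of the remaining part tends to zero.
By the same lemma and dominated convergence, the mean of \eqref{eq:layer} tends to
\[
\int_\calT a\,v\Big(\frac{2\sigma}{av}\Big)^{2/3}\E\zeta^+\,d\tau=\frac{\E|\zeta|}2\int_\calT w(\tau)\,d\tau,
\]
where $a=a(\tau,q(\tau))$. This proves \eqref{eq:limit}.

2. Choose $\delta>0$ such that $[s_0-\delta,s_0+\delta]\subset\calS$, and such that $\partial_sf<0$ when $|x-s_0|\le2\delta$, $|s-s_0|\le\delta$ and $0\le t\le\delta$.
Differentiating the aging equation gives
\[
\partial_\tau g_{(\tau,s)}(T)=-f(s,\tau,s)\,\Pi(T),\qquad
\partial_sg_{(\tau,s)}(T)=(1-\beta(\tau,s))\,\Pi(T),
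\]
where $\Pi(r)=\exp\int_\tau^r\partial_xf$ and $\beta=-\int_\tau^T\Pi(r)^{-1}\partial_sf\,dr$, with the derivatives evaluated along the trajectory.
Fix $T\le\delta$ so small that $(2+e^{LT})c_1T<\delta$, and that $0<\beta<1/2$ for $\tau<T$ and $|s-s_0|\le\delta$.
Then $g_{(\tau,s)}(T)$ is strictly increasing in $s$. Let $\ell$ solve
\[
\ell'(\tau)=\frac{f(\ell(\tau),\tau,\ell(\tau))}{1-\beta(\tau,\ell(\tau))},\qquad\ell(0)=s_0.
\]
Then $-2c_1\le\ell'<0$, the function $\ell$ is $C^2$, and $g_{(\tau,\ell(\tau))}(T)$ does not depend on $\tau$.

Put $s_-=s_0-\delta$.
Since $\ell'(0)<f(s_0,0,s_0)$, there are $s_+\in(s_0,s_0+\delta)$ and $t_1\in(0,T/2)$ such that $\ell'(t)<f(\ell(t),t,s_+)$ on $[0,2t_1]$.
Let $\vartheta$ be smooth, equal to $0$ on $[0,t_1]$, in $(0,1]$ afterwards, and equal to $1$ on $[2t_1,T]$.
Let $n$ solve $n'=Ln+c_1\vartheta$ with $n(0)=0$, and put $q=\ell-n$.
By the choice of $T$ we have $s_-<q\le s_0$. Moreover, for $s\in S$,
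\[
q'=\ell'-c_1\vartheta-Ln<f(\ell,t,s_+)-Ln\le f(q,t,s_+)\le f(q,t,s).
\]
The intensity $\lambda(t,s)=2/(q(t)^2-s_-^2)$ gives $\rho(t,q(t))=1$, so the input is a rush.
Finally, $q\le\ell$ with equality exactly on $[0,t_1]$. Thus $\calT=[0,t_1]$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let the input be a rush and let $0<d\le d_0$.
\begin{enumerate}
\item If a type $z$ has gap at least $d$ at a time $u\in[\tau,T]$, $u>0$, then
\[
\PP(u\le\theta^N(z)\le T)\le\frac C{Nd^2}\Big(\frac1d+\frac1u\Big).
\]
\item If $[u,u+l]\subset[0,T]$, then $\PP(h^N<q-d\text{ on }[u,u+l])\le C/(Nd^2l)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $Q=\|q'\|$. We first show that, for $0<l\le t\wedge d/(4Q)$,
\begin{equation}\label{eq:window}
\PP\big(h^N(r)\ge q(r)+d\text{ for some }r\in[t,(t+l)\wedge T]\big)\le C/(Nd^2l).
\end{equation}
Given such an $r$, consider the jobs $(\tau',s')$ with $t-l<\tau'\le r$ and $s'\le q(\tau')+d/2$.
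Their values at time $r$ are at most $q(r)+d$, so they were all admitted during $(t-l,r]$.
Their $A^N$-mass is therefore at most $r-t+l+s_+/N$.
The $A$-mass of the same set of types is at least $(1+cd)(r-t+l)$.
So a martingale in $r$, with variance at most $Cl/N$, has dropped to $s_+/N-cdl$ or below.
If $cdl\ge2s_+/N$, Kolmogorov's inequality gives \eqref{eq:window}.
Otherwise $Nd^2l$ is bounded and \eqref{eq:window} is trivial.

Now let $r=\theta^N(z)\in[u,T]$.
By \eqref{eq:gap}, $h^N(r)-q(r)\ge d_0\wedge(d+v_0(r-u))$.
Let $d'$ be the largest of the numbers $2^jd$, $j\ge0$, that does not exceed the right side.
Then $h^N(r)\ge q(r)+d'$ and $r\le u+Cd'$.
Cover $[u,(u+Cd')\wedge T]$ by consecutive windows $[t,t+l]$ with $l=t\wedge d'/(4Q)$.
The lengths double until they reach $d'/(4Q)$, so the sum of $1/l$ over the windows is at most $C(1/u+1/d')$.
Apply \eqref{eq:window} with $d'$ to each window, and sum over the possible values of $d'$.

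2. On this event let $u'$ be the last time in $[0,u]$ with $h^N\ge q-d$. It exists because $h^N(0)=s_+$.
During $(u',u+l]$ the server is busy and admits only jobs with gap less than $-d$.
By \eqref{eq:gap}, such a job has had gap less than $-d$ since its arrival.
By \eqref{eq:adm}, it then arrived after $u'$.
So, for $l'=u+l-u'\ge l$,
\[
A^N\{u+l-l'<\tau\le u+l,\ s\le q(\tau)-d\}\ge l'-s_+/N.
\]
The $A$-mass of this set is at most $(1-cd)l'$, and the difference of the two masses is a martingale in $l'$.
As before we may assume $cdl\ge2s_+/N$.
Kolmogorov's inequality bounds the contribution of $l'\in[2^jl,2^{j+1}l]$ by $C/(Nd^22^jl)$. Sum over $j\ge0$.
\end{proof}

\begin{lemma}\label{lem:local}
Let the input be a rush. Fix $\tau\in(0,T)$ and $y>0$, and write $a=a(\tau,q(\tau))$, $v=v(\tau)$, $\sigma=\sigma(\tau)$. Then
\[
\E I_N(\tau,y)\to\PP\Big(v\Big(\frac{2\sigma}{av}\Big)^{2/3}\zeta>y\Big).
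\]
For two such pairs $(\tau,y)$ with different values of $\tau$, the covariance of the indicators tends to zero.
\end{lemma}

\begin{proof}
Fix $K>0$, and then $K'$ with $v_0K'/2>y+vK+2$.
On the window $W=[\tau-K'\eta,\tau+K\eta]$ consider the line
\[
\gamma(r)=q(\tau)+y\eta+f(q(\tau),\tau,q(\tau))(r-\tau)=q(r)+y\eta+v(r-\tau)+o(\eta).
\]
A type that arrives during $W$ within distance $(c_1(K+K')+1)\eta$ of $\gamma$ moves parallel to $\gamma$ on $W$, up to a uniform error $o(\eta)$, by continuity of $f$.
Any other type arriving during $W$ stays at distance at least $\eta$ from $\gamma$.
Hence there is a positive deterministic $\eps_N=o(\eta)$ with the following property for large $N$. Put
\[
\Sigma=\{(\tau',s'):\tau'\in W,\ |s'-\gamma(\tau')|\le2\eps_N\}.
\]
Throughout $W$, types that arrive below the strip $\Sigma$ stay below $\gamma-\eps_N$, types that arrive above it stay above $\gamma+\eps_N$, and $|g_{z_N}-\gamma|<\eps_N$.
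The variable $\delta_N=A^N(\Sigma)+s_+/N$ has mean $o(\eta^2)$. Define
\[
X_N(r)=A^N\{\tau-K'\eta<\tau'\le r,\ s'\le\gamma(\tau')\}-r,\qquad
Y_N=\inf_{[\tau,\tau+K\eta]}X_N-\inf_{[\tau-K'\eta,\tau]}X_N.
\]
We show that the sign of $Y_N$ essentially decides whether $z_N$ is served.

Suppose first that $r=\theta^N(z_N)\le\tau+K\eta$.
Then $h^N(r)>\gamma(r)-\eps_N$.
So, for any $u\in[\tau-K'\eta,\tau]$, all jobs that arrived below $\Sigma$ during $(u,r]$ were admitted during $(u,r]$.
This gives $X_N(r)-X_N(u)\le\delta_N$, and hence $Y_N\le\delta_N$.

Suppose next that $\theta^N(z_N)>\tau+K\eta$.
By Lemma \ref{lem:tail}(2), outside an event of probability $C/K'$ there is $u_1\in[\tau-K'\eta,\tau-K'\eta/2]$ with $h^N(u_1)\ge q(u_1)-\eta$.
For large $N$,
\[
q(r)-\eta+v_0(r-u_1)>\gamma(r)+\eps_N\qquad\text{for all }r\in[u_1,\tau+K\eta].
\]
Indeed, the difference of the two sides is linear up to $o(\eta)$, and exceeds $\eta$ at both endpoints by the choice of $K'$.
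So $h^N(u_1)>\gamma(u_1)+\eps_N$, and by \eqref{eq:gap} the jobs waiting at time $u_1$ stay above $\gamma+\eps_N$ for the rest of $W$.
Let $u$ be the last time in $[u_1,\tau]$ with $h^N\ge\gamma+\eps_N$.
Then $h^N<\gamma+\eps_N$ on $(u,\tau+K\eta]$, and the server is busy there.
A job admitted in this interval arrived after $u_1$, and did not arrive above $\Sigma$.
If it arrived below $\Sigma$, then it arrived after $u$, by \eqref{eq:adm}.
Therefore $X_N(r)-X_N(u)\ge-\delta_N$ for all $r\in[\tau,\tau+K\eta]$, and hence $Y_N\ge-\delta_N$.

Lemma \ref{lem:tail}(1) with $d=v_0K\eta$ bounds the probability that $\tau+K\eta\le\theta^N(z_N)\le T$. Altogether,
\begin{equation}\label{eq:approx}
\PP\big(I_N(\tau,y)\ne\one_{\{Y_N<0\}}\big)\le\PP(|Y_N|\le\delta_N)+C/K'+C/K^3+o(1).
\end{equation}

The process $u\mapsto\eta^{-2}(X_N(\tau+u\eta)-X_N(\tau))$ has independent increments and jumps of size $O(\eta)$.
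Its mean and variance functions converge uniformly on $[-K',K]$ to those of
\[
X(u)=\sigma B(u)+a\,(yu+vu^2/2),
\]
so it converges weakly to $X$.
Thus $\eta^{-2}Y_N$ converges weakly to $Y=\min_{[0,K]}X-\min_{[-K',0]}X$.
The two minima are independent, and they have no atoms by the Cameron--Martin theorem.
Hence $\PP(|Y_N|\le\delta_N)\to0$ and $\PP(Y_N<0)\to\PP(Y<0)$.
As $K,K'\to\infty$, the last probability tends to the probability that the minimizer of $X$ on $\R$ is positive.
By completing the square and Brownian scaling, that minimizer has the law of $(2\sigma/(av))^{2/3}\zeta-y/v$.
With \eqref{eq:approx}, this proves the first claim.
The second also follows from \eqref{eq:approx}, because $Y_N$ depends only on the arrivals during $W$, and the windows of two different times are eventually disjoint.
\end{proof}

\subsection{The matching upper bound}

For $F$ of bounded variation, let $n_F(y)$ be the number of visits to the level $y$ by the graph of $F$ with its jumps filled in.
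Banach's indicatrix theorem gives $\int n_F(y)\,dy\le\var(F)$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $h$ and $\Lambda$ be as in Lemma \ref{lem:reg} below. Fix $t$ and $m$, and put
\[
\Delta(u)=\sup_{r\in[u,t]}\big(h^N(r)-h(r)-\Lambda(r-u)\big),\qquad u\le t.
\]
This function is bounded by a constant and $\Delta(u)-\Lambda u$ is non-increasing, so its variation is at most $C$.
Hence there is $\eps\in(0,1/m)$ for which $H=\{u\le t:\Delta(u)>\eps\}$ is a union of at most $Cm$ intervals.
Write $\theta=\theta^{h+\eps}$. Every type $z$ has the following two properties.

(i) If $\theta^N(z)\le t$ and $\theta^N(z)<\theta(z)$, then $\theta^N(z)\in H$.
Indeed, at $r=\theta^N(z)$ we have $h^N(r)\ge g_z(r)>h(r)+\eps$.

(ii) If $u=\theta(z)\in H$, then $\theta^N(z)\in H$.
Indeed, for some $r\in[u,t]$,
\[
h^N(r)>h(r)+\Lambda(r-u)+\eps\ge h(u)+\eps\ge g_z(u)\ge g_z(r).
\]
So $\theta^N(z)\le r$. The same $r$ shows that $[u,r]\subset H$, and the case $\theta^N(z)<u$ is covered by (i).

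Thus $\{\theta^N\in H\}$ contains the disjoint sets $\{\theta\in H\}$ and $R^N_t\setminus R^{h+\eps}_t$.
By Lemma \ref{lem:reg}(2),
\[
A(R^N_t\setminus R^{h+\eps}_t)\le\int_Hd(D^N-D^{h+\eps})\le C\var_m(D^N-D)+C\eps,
\]
and also $A(R^{h+\eps}_t\setminus R^h_t)\le C\eps$.
Since $A(R^N_t)-A(R^h_t)=D^N(t)-D(t)$, we obtain
\[
d_K(\xi^{h^N}_t,\xi_t)\le A(R^N_t\,\triangle\,R^h_t)\le C\var_m(D^N-D)+C/m.
\]
By \eqref{eq:r1} and \eqref{eq:r3}, $e_N\le C\sqrt{m/N}+C/m$. Take $m=\lceil N^{1/3}\rceil$.
\end{proof}

\begin{lemma}\label{lem:reg}
For a smooth SJFA rule and a regular input, every fluid solution is given by a fluid cutoff $h\le s_+$ such that
\begin{enumerate}
\item $h(t)+\Lambda t$ is non-decreasing, for some constant $\Lambda>0$;
\item $\var(D^{h+\eps}-D)\le C\eps$ for $0\le\eps\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $h_0$ be a fluid cutoff for $\xi$.
The function $(t,x)\mapsto\xi_t(-\infty,x]$ is continuous, so
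$h(t)=\max\{x\le s_+:\xi_t(-\infty,x]=0\}$ is a cutoff, and $h\ge h_0\wedge s_+$.
As $a>0$, we have $p(t,h(t),s)\le b^{h_0}_t(s)$ for almost every $s$, and by continuity for every $s$.
So $b^h=b^{h_0}$, and $h$ is a fluid cutoff for $\xi$.

Let $t>0$. The types with $t-l<\tau\le t$ and $s\le h(t)$ lie in $R^h_t\setminus R^h_{t-l}$, whose mass is at most $l$.
Letting $l\to0$ gives $\rho(t,h(t))\le1$.
Let $\gamma(r)=h(t)-\Lambda(r-t)$ for $r\ge t$.
Since $a$ is Lipschitz and bounded below, we can choose $\Lambda>c_1$, independently of $t$, so that $\rho(r,\gamma(r))$ is non-increasing in $r$. In particular it is at most one.

The function $F(r)=\xi_r(-\infty,\gamma(r)]$ is continuous and vanishes at $t$.
Suppose that $F(u)=0$ and $F>0$ on $(u,u']$, for some $t\le u<u'$.
Then $h<\gamma$ on $(u,u']$, and $D(u')-D(u)=u'-u$ because the fluid queue is not empty there.
As $\gamma$ falls faster than every trajectory, the disjoint sets $R^h_{u'}\setminus R^h_u$ and $G(u',\gamma(u'))\setminus R^h_{u'}$ are both contained in
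\[
\big(G(u,\gamma(u))\setminus R^h_u\big)\cup\{u<\tau\le u',\ s\le\gamma(\tau)\}.
\]
This set has mass at most $u'-u$, so $F(u')\le0$, a contradiction.
Hence $F=0$, that is, $h\ge\gamma$ on $[t,T]$.
This proves monotonicity on $(0,T]$. Replacing $h(0)$ by $h(0+)$ affects only a null set of types.

2. Let $\psi(t,y,s)$ be the time at which the solution of $g'=f(g,\cdot,s)$ with $g(t)=y$ takes the value $s$.
This function is $C^2$, and $p(t,y,s)=\psi(t,y\wedge s,s)^+$.
Thus, as a function of time, $b^{h+\eps}(s)=\overline{F^\eps_s}$, where $F^\eps_s(t)=\psi(t,(h(t)+\eps)\wedge s,s)$.
With $\delta_s=(h+\eps)\wedge s-h\wedge s\in[0,\eps]$,
\[
F^\eps_s(t)-F^0_s(t)=\delta_s(t)\int_0^1\partial_y\psi\big(t,h(t)\wedge s+u\delta_s(t),s\big)\,du.
\]
By part 1, $h$ has bounded variation, so the integral is bounded and has bounded variation, uniformly in $s$.
Also $\var(\delta_s)\le\eps+\int_{s-\eps}^sn_h(y)\,dy$.
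By Lemma \ref{lem:max},
\[
\|b^{h+\eps}(s)-b^h(s)\|\le C\eps,\qquad
\var\big(b^{h+\eps}(s)-b^h(s)\big)\le C\eps+C\int_{s-\eps}^sn_h(y)\,dy.
\]
The last bound integrates over $s$ to at most $C\eps$. Finally,
\[
D^{h+\eps}(t)-D(t)=\int_S\big(b^{h+\eps}_t(s)-b^h_t(s)\big)\int_0^1a\big(ub^{h+\eps}_t(s)+(1-u)b^h_t(s),s\big)\,du\,ds.
\]
The first argument of $a$ is monotone in $t$, so the inner integral is bounded and has bounded variation, uniformly in $s$.
The claim follows.
\end{proof}

\subsection{Rules under which longer jobs do not age faster}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
By \eqref{eq:r1} and \eqref{eq:r2}, it suffices to show that any two cutoffs $h,\tilde h$ satisfy
\begin{equation}\label{eq:2lip}
d_K(\xi^h_t,\xi^{\tilde h}_t)\le2\|D^h-D^{\tilde h}\|.
\end{equation}
By Lemma \ref{lem:cross} below,
\[
\xi^h_t(-\infty,x]=\max_{y\in S}\big[A(G(t,x)\cap\{s\le y\})-D^h(t)+A(R^h_t\cap\{s>y\})\big].
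\]
So, by symmetry, \eqref{eq:2lip} follows once we show that for all $y$
\begin{equation}\label{eq:size}
A(R^h_t\cap\{s>y\})-A(R^{\tilde h}_t\cap\{s>y\})\le\|D^h-D^{\tilde h}\|.
\end{equation}

Let $t_j=jt/m$, $G_j=G(t_j,\max_{[t_{j-1},t_j]}h)$, $R_0=\emptyset$ and $R_j=R_{j-1}\cup G_j$.
Define $\tilde R_j$ from $\tilde h$ in the same way.
By \eqref{eq:p}, $A(R_j\triangle R^h_{t_j})$ and $A(\tilde R_j\triangle R^{\tilde h}_{t_j})$ tend to zero as $m\to\infty$, uniformly in $j$.
Put $F_j(y)=A(R_j\cap\{s>y\})-A(\tilde R_j\cap\{s>y\})$.
Let $y_1$ be a threshold from Lemma \ref{lem:cross} for the pair $(R_{j-1},G_j)$, and $y_2$ one for $(\tilde R_j,G_j)$.
Then $R_j$ coincides with $G_j$ on $\{s<y_1\}$ and with $R_{j-1}$ on $\{s>y_1\}$. There are three cases.
\begin{itemize}
\item If $y\ge y_1$, then $F_j(y)\le F_{j-1}(y)$.
\item If $y_2\le y<y_1$, then $R_j\subset\tilde R_j$ on $\{y<s<y_1\}$, so $F_j(y)\le F_j(y_1)\le F_{j-1}(y_1)$.
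\item If $y<y_1\wedge y_2$, then $\tilde R_j\subset R_j$ on $\{s\le y\}$, so $F_j(y)\le A(R_j)-A(\tilde R_j)$.
\end{itemize}
By induction, $\sup_yF_m(y)\le\max_{0\le j\le m}(A(R_j)-A(\tilde R_j))$.
Letting $m\to\infty$ gives \eqref{eq:size}.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $f$ be non-decreasing in $s$. Let $G=G(t,x)$, and let $R$ be a union of sets $G(r,x')$ with $r\le t$.
Then there is a threshold $y\in S$ such that $R\subset G$ on $\{s<y\}$ and $G\subset R$ on $\{s>y\}$.
\end{lemma}

\begin{proof}
Let $z=(\tau,s)\in G(r,x')\setminus G$, and let $z'=(\tau',s')\in G$ with $s'>s$.
Then $g_{z'}(t)<g_z(t)$.
By the comparison principle, the inequality $g_{z'}\ge g_z$ would persist once it held.
So $g_{z'}<g_z$ on $[\tau\vee\tau',t]$.
If $\tau'\ge\tau$, this contradicts $g_{z'}(\tau')=\phi(s')\ge\phi(s)\ge g_z(\tau')$.
Hence $\tau'<\tau\le r$ and $g_{z'}(r)<g_z(r)\le x'$, so $z'\in R$.
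Take for $y$ the infimum of the sizes in $R\setminus G$, or $s_+$ if that set is empty.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Recall that $f_0<0$.
If $k$ is not non-increasing, then $k'(s_0)>0$ at an interior point, and Theorems \ref{thm:lower} and \ref{thm:upper} apply.
If $k$ is non-increasing, Theorem \ref{thm:mono} applies.
To see that its order is attained, take a constant intensity with total load above one.
Then $\iota=0$ and $\bar\xi^N_T(\R)-\xi_T(\R)\ge(A^N-A)(\calZ)-s_+/N$.
The central limit theorem gives $\liminf_N\sqrt N e_N>0$.
\end{proof}

\section{Examples}

\subsection*{Linear aging at a speed proportional to the size}
Let $f=-s$, so that $g_z(t)=s(1-t+\tau)$. Take $T=1/2$, $S=[2,17/2]$ and
\[
q(t)=\begin{cases}8/(1+2t)&\text{if }0\le t\le1/6,\\ 15/2-9t&\text{if }1/6\le t\le1/2.\end{cases}
\]
Let the arriving work be uniformly distributed over $S$, with $a(t,s)=1/(q(t)-2)$.
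Then $q$ is $C^1$ and $q'\le-9<-s_+$, so this is a rush.
All critical jobs that arrive during $[0,1/6]$ have the value $4$ at time $1/2$, and later critical jobs have smaller values.
Thus $x^*=4$ and $\calT=[0,1/6]$.
On $\calT$ we have $q'=-q^2/4$, $v=q(q-4)/4$ and $\sigma^2=(q+2)/2$.
Theorem \ref{thm:lower} gives
\[
N^{1/3}\big(\bar\xi^N_{1/2}(-\infty,4]-\xi_{1/2}(-\infty,4]\big)\longrightarrow
2\,\E|\zeta|\int_6^8\Big(\frac{q(q+2)(q-4)}{2(q-2)}\Big)^{1/3}\frac{dq}{q^2}\approx0.09.
\]
The fluid model underestimates the urgent work in the queue.
Multiplied by $\sqrt N$, the error tends to infinity in probability, so there is no central limit theorem on that scale around the fluid limit.

\subsection*{Small perturbations of linear and exponential aging}
Let $f=-(1+\eps s)$ or $f=-(1+\eps s)x$, with $|\eps|$ small.
In the second case we modify the factor $x$ outside a large compact subset of $(0,\infty)$ to meet Assumption \ref{ass}.
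At $\eps=0$ these are the two rules treated in detail in \cite{shadmi}.
By Corollary \ref{cor}, the worst rate over regular inputs is $N^{-1/2}$ for $\eps\le0$ and $N^{-1/3}$ for every $\eps>0$.
In these families, the size-independent rule is the last one with the rate $N^{-1/2}$.

\subsection*{Highest response ratio next}
Here $g_z(t)=-1-(t-\tau)/s$ is minus the response ratio.
Measuring the service time as $s/N$ instead of $s$ would not change the order of the jobs.
Trajectories cross, but $f=-1/s$ is increasing in $s$.
Theorem \ref{thm:mono} therefore gives $e_N\le10\sqrt{V/N}+2s_+/N$ for every integrable intensity on $\calZ$.
So crossing alone does not cause the loss of accuracy in Theorem \ref{thm:lower}.
The loss requires that a longer job be able to overtake a shorter one.

\begin{thebibliography}{99}

\bibitem{abkr} R. Atar, A. Biswas, H. Kaspi and K. Ramanan.
A Skorokhod map on measure-valued paths with applications to priority queues.
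\emph{Ann. Appl. Probab.} 28 (2018).

\bibitem{al} E. M. Azevedo and J. D. Leshno.
A supply and demand framework for two-sided matching markets.
\emph{J. Political Economy} 124 (2016).

\bibitem{bhl} G. Bet, R. van der Hofstad and J. S. H. van Leeuwaarden.
Heavy-traffic analysis through uniform acceleration of queues with diminishing populations.
arXiv:1412.5329.

\bibitem{dgp} D. G. Down, H. C. Gromoll and A. L. Puha.
Fluid limits for shortest remaining processing time queues.
\emph{Math. Oper. Res.} 34 (2009).

\bibitem{dls} B. Doytchinov, J. Lehoczky and S. Shreve.
Real-time queues in heavy traffic with earliest-deadline-first queue discipline.
\emph{Ann. Appl. Probab.} 11 (2001).

\bibitem{fs} M. Formentin and J. M. Swart.
The limiting shape of a full mailbox.
arXiv:1511.04261.

\bibitem{groeneboom} P. Groeneboom.
Estimating a monotone density.
In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, Vol.~II, 1985.

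\bibitem{ghl} P. Groeneboom, G. Hooghiemstra and H. P. Lopuha\"a.
Asymptotic normality of the $L_1$ error of the Grenander estimator.
\emph{Ann. Statist.} 27 (1999).

\bibitem{gw} P. Groeneboom and J. A. Wellner.
Computing Chernoff's distribution.
\emph{J. Comput. Graph. Statist.} 10 (2001).

\bibitem{gk} H. C. Gromoll and M. Keutel.
Invariance of fluid limits for the shortest remaining processing time and shortest job first policies.
\emph{Queueing Systems} 70 (2012).

\bibitem{kleinrock} L. Kleinrock.
A delay dependent queue discipline.
\emph{Naval Res. Logist. Quart.} 11 (1964).

\bibitem{lp} G. Last and M. Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{mm} A. Mandelbaum and W. A. Massey.
Strong approximations for time-dependent queues.
\emph{Math. Oper. Res.} 20 (1995).

\bibitem{newell} G. F. Newell.
Queues with time-dependent arrival rates I: the transition through saturation.
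\emph{J. Appl. Probab.} 5 (1968).

\bibitem{osz} B. Oz, S. Shneer and I. Ziedins.
Static vs accumulating priorities in healthcare queues under heavy loads.
arXiv:2003.14087.

\bibitem{shadmi} Y. Shadmi.
Fluid limits for shortest job first with aging.
arXiv:2011.07758.

\bibitem{zuyev} S. Zuyev.
Stopping sets: Gamma-type results and hitting properties.
\emph{Adv. Appl. Probab.} 31 (1999).

\end{thebibliography}

\end{document}
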